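# Antiderivatives of ZX Diagrams in Subpolynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of a ZX diagram is a single diagram of linear size. We ask how large its antiderivative has to be. If the phases are $k_1\theta,\dots,k_n\theta$, with integers $k_j$ and $N=\sum|k_j|$, then integration can require division by $N$ different integers. We show that $O(n\log N)+2^{O(\sqrt{\log N})}$ extra nodes and wires nevertheless give the exact antiderivative. The main tool is a diagram of size $2^{O(\sqrt{\log N})}$ whose entries are all the factorials up to $N!$. Its labels have $N^{1+o(1)}$ bits, and we prove that antiderivatives need descriptions of essentially this length. Linearity of the phases is also necessary. For the phases $g,2g,\dots,2^{n-1}g$ with $g$ a rational function, the antiderivative has size $2^{O(\sqrt n)}$ if $g$ is affine, and needs size $\Theta(2^n)$ otherwise.

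## 1 Introduction

ZX-calculus [2] represents linear maps by diagrams, and its value depends on those diagrams staying small. Wang, Yeung and Koch [1] showed that two analytic operations keep them small. Any parametrised diagram can be differentiated by attaching a gadget of linear size to its parametrised spiders. A diagram whose parameter occurs as $\pm k\theta$ can be integrated over a full period by attaching a Hamming weight projector, again of linear size. They left indefinite integration as future work.

By universality, an antiderivative can always be drawn as some diagram. The question we study is quantitative: **how large must the antiderivative of a ZX diagram be?**

A good test case consists of $n$ disconnected spiders with phases $g,2g,\dots,2^{n-1}g$:

$$D_n^g(\theta)=\bigotimes_{j=0}^{n-1}\Big(|0\rangle+e^{i2^jg(\theta)}|1\rangle\Big)=\sum_{u=0}^{N}e^{iug(\theta)}|u\rangle,\qquad N=2^n-1. \tag{1}$$

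For $g(\theta)=\theta$ this is the state used in phase estimation. Differentiation multiplies its $u$-th entry by $iu$, and integration over a period tests whether $u=0$. Both are cheap. An antiderivative has to *divide* by $u$. The coefficients $1/u$ involve every prime up to $N$, and across every bipartition of the qubits they form a Cauchy matrix, which has full rank. One might therefore expect the size to be a power of $N$. We show that it is $N^{o(1)}$.

### Related Work

Zhao and Gao [3] integrated diagrams over a period using sums of diagrams, and [1] replaced these sums by a single diagram. General methods for adding diagrams are due to Jeandel, Perdrix and Veshchezerova [4] and to Shaikh, Wang and Yeung [5]. Applied to one Fourier mode at a time, they give antiderivatives of (1) whose size is at least $N$. We know of no earlier study of the size of antiderivatives. Our Lemma 2(5) is the controlled-diagram construction of [4].

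The closest results on factorials concern arithmetic circuits. Strassen's baby-step giant-step method [6] computes $N!$ in $N^{1/2+o(1)}$ operations, and our construction starts from the same division into blocks. Circuits of size $N^{o(1)}$ for *some multiple* of $N!$ were obtained conditionally by Cheng [7] and unconditionally by Zhang [8, 9], using curves and smooth numbers. Our model is stronger, since diagrams contain sums over internal wires and arbitrary constants. In it we obtain the entire sequence of factorials exactly, with any complex shift, by an elementary argument. Koiran [10] and Bürgisser [11] showed that factorials become easy under complexity-theoretic collapses. Our constructions assume no such collapse.

Jia and Wolf [12] bounded the size of tensor networks from below by the transcendence degree of their entries. Section 5.2 combines their method with classical theorems of Ostrowski and Siegel.

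### Summary of results

Logarithms are to base 2. We write $n$ for the number of parametrised spiders, and

$$L(N)=20^{\sqrt{\log N}}=N^{o(1)}.$$

1. Diagrams of size $O(L(N))$ for rising factorials, binomial coefficients and reciprocals with arguments up to $N$. (Theorem 3 and Corollary 4)
2. Antiderivatives with overhead $O(n\log N+L(N))$ for integer frequencies, and for rational labels with boundedly many distinct zeros and poles. For the diagrams integrated in [1], the overhead is $O(n)$. (Theorems 5 and 7)
3. Antiderivatives with overhead $2^{n/3+O(\sqrt n)}$ for arbitrary real frequencies. (Theorem 8)
4. A lower bound of $\Omega(N)$ on description length, which our construction matches up to a factor $N^{o(1)}$. (Theorem 9)
5. A dichotomy between affine and non-affine rational phases, and an exponential lower bound for integration over $[-\pi,\pi]$. (Theorems 11 and 12)
6. Applications to gradient variances and to permanents. (Section 6)

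**Note:** The proof of Theorem 8 is in the appendix.

## 2 Algebraic ZX-calculus

### 2.1 Generators

We use algebraic ZX-calculus [13], as in [1]. Its nodes are the green boxes

$$Z_a=|0\cdots0\rangle\langle0\cdots0|+a\,|1\cdots1\rangle\langle1\cdots1|,$$

with any number of legs and any *label* $a\in\mathbb C$, the Hadamard node $H$, and the triangles $T^{\pm1}=\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}$. The *size* $|D|$ of a diagram is its number of nodes plus its number of wires. All representations are exact, including scalars, unless stated otherwise.

### 2.2 Additional notation

After unfusing its parametrised boxes, a diagram has the form

$$D(\theta)=M\circ\bigotimes_{j=1}^n\big(|0\rangle+f_j(\theta)|1\rangle\big),$$

where $M$ does not depend on $\theta$. Therefore

$$\int_0^tD(\theta)\,d\theta=M\circ\sum_{x\in\{0,1\}^n}G_t(x)|x\rangle,\qquad G_t(x)=\int_0^t\prod_jf_j(\theta)^{x_j}\,d\theta. \tag{2}$$

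We call $G_t$ the *integration gadget*. Our upper bounds construct $G_t$ and leave $M$ untouched. Our lower bounds take $M$ to be the identity, so they apply to every method of integration.

It is convenient to describe large diagrams by formulas. We write $[P]$ for the indicator of a condition $P$, and set $0^0=1$. A *network* consists of bit variables, each either free or summed, and of factors of three kinds:

$$a,\qquad a^x,\qquad [z=\mathrm{NAND}(x,y)].$$

Here $a\in\mathbb C$ and $x,y,z$ are variables. The value of the network is the product of its factors, summed over the summed variables. Its *cost* is the number of variables plus the number of factors.

For a function $F$ on a set of bit strings, the cost $\kappa(F)$ is the least cost of a network that agrees with $F$ on that set. Integers are encoded in binary, with a sign bit where needed.

### 2.3 Useful lemmas

**Lemma 1.** *For $F:\{0,1\}^n\to\mathbb C$, the state $\sum_xF(x)|x\rangle$ has a diagram of size $O(\kappa(F))$.*

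*Proof.* Represent a variable by a box $Z_1$ with one leg per occurrence, and an output leg if the variable is free. The factor $a^x$ is a one-legged $Z_a$, and the constant $a$ is a legless $Z_{a-1}$. Since $T|x\rangle=|0\rangle+x|1\rangle$, the map $T^{-1}\circ Z_1\circ(T\otimes T)$ sends $|x,y\rangle$ to $|xy\rangle$. Composing it with $HZ_{-1}H$ gives NAND. ∎

**Lemma 2.** *Costs obey the following rules, with absolute constants.*

1. *$\kappa(FG)\le\kappa(F)+\kappa(G)$, and summing over a variable does not increase the cost.*
2. *If $\varphi$ has a Boolean circuit of size $s$, counting inputs and outputs, then $\kappa(F\circ\varphi)\le\kappa(F)+O(s)$. A condition with such a circuit has an indicator of cost $O(s)$.*
3. *Every function of $w$ bits has cost $O(2^w)$. We call this network a table.*
4. *For a constant $q$, the function $e\mapsto q^e$ on $0\le e\le N$ has cost $O(\log N)$. If $q\neq0$, the same holds on $|e|\le N$.*
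5. *$\kappa(F_1+\dots+F_r)=O\big(\sum_j\kappa(F_j)\big)$.*

*Proof.* (1) Join the networks, keeping their summed variables distinct. To sum over a free variable, declare it summed.

(2) Write the circuit with NAND gates, and add a summed variable and a constraint for each gate. Exactly one assignment satisfies these constraints. For an indicator, use $[z=1]=0^{1-z}$.

(3) A circuit of size $O(2^w)$ computes all the bits $d_a=[x=a]$, and $F(x)=\prod_aF(a)^{d_a}$.

(4) Use $q^e=\prod_s(q^{2^s})^{e_s}$, where the $e_s$ are the bits of $e$. In the signed case use $q^e=q^{-N}q^{e+N}$.

(5) Add summed bits $c_1,\dots,c_r$ and require exactly one of them to be 1. In the network for $F_j$, replace $a$ by $a^{c_j}$, replace $a^x$ by $a^{c_jx}$, and enforce each constraint only when $c_j=1$. Also multiply by $[y\le c_j]$ for each of its original summed variables $y$. The modified network has value $F_j$ if $c_j=1$, and value 1 if $c_j=0$. Multiply the modified networks. ∎

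A sum over a restricted range is formed by multiplying by the indicator of that range. This also removes whatever values a network takes outside its intended domain.

## 3 Dividing with ZX diagrams

We obtain reciprocals as ratios of rising factorials $(c)_m=c(c+1)\cdots(c+m-1)$. Two classical identities are needed. The first is the Chu–Vandermonde identity

$$(c+d)_b=\sum_{p+q=b}\frac{b!}{p!\,q!}\,(c)_p\,(d)_q, \tag{3}$$

which compares coefficients in $(1-z)^{-c-d}=(1-z)^{-c}(1-z)^{-d}$. The second comes from reading a product backwards. If $(c)_B\ne0$ and $0\le p\le B$, then

$$\frac1{(c)_p}=\frac{(-1)^{B-p}\,(1-c-B)_{B-p}}{(c)_B}. \tag{4}$$

The idea is to cut the range into $K$ blocks and tabulate the factorial at the start of each block. What remains is a shorter factorial whose base depends on the block. Repeating this naively multiplies the number of possible bases by $K$ at every step. Identity (3) separates the new shift from the old base, so that no factor ever has more than $K$ possible bases.

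**Theorem 3.** *For every $N\ge2$ and $c\in\mathbb C$, the function $m\mapsto(c)_m$ on $0\le m\le N$ has cost $O(L(N))$, uniformly in $c$. If $c$ is an integer with $|c|\le N$, the constants in the network are rational numbers of at most $N^{1+o(1)}$ bits.*

*Proof.* Put $w=\lceil\sqrt{\log N}\rceil$ and $K=2^w$, so that $K^w\ge N$. For $0\le\ell\le w$, let $P_\ell$ be the maximum, over all lists $c_0,\dots,c_{K-1}\in\mathbb C$, of the cost of

$$(j,m)\mapsto(c_j)_m,\qquad 0\le j<K,\quad 0\le m\le K^\ell. \tag{5}$$

Tables show that $P_\ell$ is finite and that $P_0=O(K)$.

Let $\ell<w$ and $B=K^\ell$. For $0\le m\le KB$, put

$$a=\min(\lfloor m/B\rfloor,\,K-1),\qquad b=m-aB.$$

Then $0\le a<K$ and $0\le b\le B$, and we have $(c_j)_m=(c_j)_{aB}\,(c_j+aB)_b$. Expand the last factor by (3), and rewrite $1/p!$ and $1/q!$ by (4) with $c=1$. This gives

$$(c_j)_m=\frac{(-1)^b\,(c_j)_{aB}}{(B!)^2}\sum_{p+q=b}(1)_b\;(-B)_{B-p}\;(-B)_{B-q}\;(c_j)_p\;(aB)_q. \tag{6}$$

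The factor $(c_j)_{aB}/(B!)^2$ is a table on $(j,a)$, of cost $O(K^2)$.

Each of the five factors under the sum has length between $0$ and $B$. The first three have a fixed base. The fourth has its base selected by $j$ from the given list. The fifth has its base selected by $a$ from the list $0,B,\dots,(K-1)B$. Each is therefore an instance of (5) at level $\ell$.

All integer variables have $O(w^2)$ bits, and $B$ is a power of two. So the index arithmetic, the sign and the summation condition have circuits of size $O(w^2)$. Lemma 2(1)–(3) now gives

$$P_{\ell+1}\le5P_\ell+O(K^2).$$

Hence $P_w=O(5^wK^2)=O(20^w)=O(L(N))$.

If $c$ is an integer with $|c|\le N$, every base in the recursion is an integer of absolute value at most $K^w$, and every length is at most $K^w$. Each table entry is then a rational number of $O(w^2K^w)$ bits. Finally, $K^w\le N\cdot2^{2\sqrt{\log N}+1}$. ∎

Write $\operatorname{inv}(z)=1/z$ for $z\ne0$, and $\operatorname{inv}(0)=0$. Note that $L(CN)=O(L(N))$ for fixed $C$, and that $\log N=O(L(N))$.

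**Corollary 4.** *Let $m,e,u$ be integer variables with $0\le m\le N$ and $|e|,|u|\le N$.*

1. *The functions $m!$, $1/m!$ and $\binom em$ have cost $O(L(N))$.*
2. *For every $c\in\mathbb C$, the function $\operatorname{inv}(c+u)$ has cost $O(L(N))$. For $c=0$ the constants are rational, of at most $N^{1+o(1)}$ bits.*
3. *For every $\lambda\in\mathbb C^n$, the function $(x,m)\mapsto(\lambda\cdot x)^m$, with $x\in\{0,1\}^n$, has cost $O(nL(N))$.*

*Proof.* (1) We have $m!=(1)_m$, and (4) gives its reciprocal. For $e\ge0$ use $\binom em=[m\le e]\,e!/(m!\,(e-m)!)$. For $e<0$ use $\binom em=(-1)^m\binom{m-e-1}m$.

(2) Put $d=c-N$. If $(d)_{2N+1}\ne0$, then

$$\frac1{c+u}=\frac{(d)_{u+N}}{(d)_{u+N+1}},$$

and we apply Theorem 3 and (4) with $B=2N+1$. Otherwise $c$ is an integer with $|c|\le N$. Then $v=c+u$ is computed by a small Boolean circuit, and $\operatorname{inv}(v)=[v\ne0]\operatorname{sgn}(v)\,(|v|-1)!/|v|!$. The claim about constants follows from Theorem 3.

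(3) By the multinomial theorem,

$$(\lambda\cdot x)^m=m!\sum_{m_1+\dots+m_n=m}\ \prod_j\frac{\lambda_j^{m_j}}{m_j!}\,[x_j=1\text{ or }m_j=0].$$

Each factor costs $O(L(N))$, and the summation condition costs $O(n\log N)$. ∎

## 4 Integrating ZX diagrams

By (2) and Lemma 1, a gadget of cost $s$ gives an antiderivative of size $|M|+O(s)$.

### 4.1 Integer frequencies

An exponential weight can be included at no extra cost.

**Theorem 5.** *Let $f_j(\theta)=e^{ik_j\theta}$ with integers $|k_j|<2^\beta$, where $\beta\ge1$. Put $N=\max(2,\sum_j|k_j|)$, and let $\alpha\in\mathbb C$. Then*

$$x\mapsto\int_0^te^{\alpha\theta}\prod_jf_j(\theta)^{x_j}\,d\theta$$

*has cost $O(n\beta+L(N))$. In particular, $\int_0^tD(\theta)\,d\theta$ is a single diagram of size*

$$|M|+O\big(n\log N+20^{\sqrt{\log N}}\big).$$

*The diagram depends on $t$ only through the labels $e^{ik_1t},\dots,e^{ik_nt}$, $e^{\alpha t}$ and $t$.*

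*Proof.* Compute $u=\sum_jk_jx_j$ with a balanced tree of adders, as [1] does for the Hamming weight. Level $h$ has $O(n/2^h)$ adders on $O(\beta+h)$ bits, so the tree has size $O(n\beta)$. The integral equals

$$-i\operatorname{inv}(u-i\alpha)\Big(e^{\alpha t}\prod_j\big(e^{ik_jt}\big)^{x_j}-1\Big)+t\,[u=i\alpha].$$

The last indicator is either identically zero or a comparison with a fixed integer. Apply Corollary 4(2) and Lemma 2. ∎

**Example 6.** If every phase is $\pm k\theta$, as in [1], substituting for $k\theta$ reduces to $\beta=1$ and $N\le n+1$. The antiderivative then has overhead $O(n)$, the same order as the Hamming weight projector.

More generally, suppose $\beta\le(\log n)^2/20$. Since $N\le n2^\beta$ and $\log20<\sqrt{20}$, we have $L(N)=O(n)$. So for frequencies up to $n^{(\log n)/20}$, the whole gadget has the same order of size as the adder tree alone.

### 4.2 Rational labels

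Algebraic ZX-calculus allows labels such as $\theta^k$ and $(1-\theta)^k$. The phase $2k\arctan\theta$ also has a rational label, namely $\big((1+i\theta)/(1-i\theta)\big)^k$. These integrals need binomial coefficients as well as reciprocals.

**Theorem 7.** *Let $f_j(\theta)=C_j\prod_{s=1}^r(\theta-a_s)^{e_{js}}$ with $e_{js}\in\mathbb Z$, where $a_1,\dots,a_r$ are the distinct zeros and poles of the labels and $r\ge1$. Put $N=\max(2,\sum_{j,s}|e_{js}|)$. If no label has a pole on the closed segment from $0$ to $t$, then $G_t$ has cost $O(nr\log N+r^2L(N))$.*

*Proof.* The factor $\prod_jC_j^{x_j}$ costs $O(n)$. A circuit of size $O(nr\log N)$ computes the exponents $e_s=\sum_je_{js}x_j$ and their sum $E$.

A rational function is the sum of its polynomial part and its principal parts. Expanding binomially at infinity and at each $a_h$ gives

$$\begin{aligned}\prod_s(\theta-a_s)^{e_s}={}&\sum_{|l|\le E}\theta^{E-|l|}\prod_s\binom{e_s}{l_s}(-a_s)^{l_s}\\&+\sum_{h=1}^r\ \sum_{\substack{l_h=0\\ |l|<-e_h}}(\theta-a_h)^{e_h+|l|}\prod_{s\ne h}\binom{e_s}{l_s}(a_h-a_s)^{e_s-l_s}.\end{aligned}$$

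Here $l$ ranges over $\mathbb N^r$ and $|l|=\sum_sl_s$, which is at most $N$ in every term. We may omit each $h$ for which $a_h$ is not a pole of any label, because then $e_h\ge0$.

Now integrate term by term. The power $\theta^p$ becomes $t^{p+1}/(p+1)$. The power $(\theta-a_h)^p$ becomes

$$\operatorname{inv}(p+1)\big((t-a_h)^{p+1}-(-a_h)^{p+1}\big)+[p=-1]\int_0^t\frac{d\theta}{\theta-a_h}.$$

Both are functions of $p$ of cost $O(L(N))$. By Corollary 4, each of the at most $r+1$ sums over $l$ has cost $O(rL(N))$. Add them using Lemma 2(5). ∎

### 4.3 Real frequencies

With arbitrary real frequencies, the $2^n$ denominators need not lie in any arithmetic progression. An exponential saving is still possible.

**Theorem 8.** *Let $f_j(\theta)=e^{i\lambda_j\theta}$ with $\lambda_1,\dots,\lambda_n\in\mathbb R$. Then $G_t$ has cost at most $2^{n/3+O(\sqrt n)}$, uniformly in $\lambda$ and $t$.*

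## 5 Lower bounds

Throughout this section, $D_n^g$ is the diagram (1) and $N=2^n-1$.

### 5.1 Long labels are necessary

Fix a number field $\mathbb F\subset\mathbb C$ and an integral basis of it. The *length* of a label in $\mathbb F$ is the total number of bits in the numerators and denominators of its coordinates. The length of a diagram is its size plus the lengths of its labels.

Take $g(\theta)=\theta$, integrate (1) from $0$ to $\pi$, and apply $\langle1|$ to the lowest bit. The result is

$$\psi_n=\sum_{u\le N,\ u\text{ odd}}\frac{2i}u\,\Big|\frac{u-1}2\Big\rangle.$$

**Theorem 9.** *Every diagram with labels in $\mathbb F$ that represents a nonzero multiple of $\psi_n$ has length $\Omega(N)$. Conversely, $\psi_n$ has a diagram over $\mathbb Q(i)$ of size $O(L(N))$ and length $N^{1+o(1)}$.*

*Proof.* The second statement follows from Corollary 4(2).

For the first, take a diagram of length $\ell$. Multiply each Hadamard node by $\sqrt2$, and multiply the tensor of each box by the least common denominator of the coordinates of its label. Every node now has entries that are algebraic integers in $\mathbb F$. For a box whose label has length $b$, all conjugates of these entries have modulus at most $2^{O(b+1)}$.

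An entry of the whole tensor is a sum of at most $2^\ell$ products, one for each assignment of bits to the wires. It is therefore an algebraic integer whose conjugates have modulus at most $2^{O(\ell)}$.

These entries are $A/u$ for some $A\ne0$. In particular, $A$ and $A/p$ are algebraic integers for every odd prime $p\le N$. Let $P$ be the product of these primes. By Bézout's identity, $A/P$ is an algebraic integer. Its norm is a nonzero integer, so some conjugate of $A$ has modulus at least $P$. Chebyshev's estimate $\log P=\Omega(N)$ gives $\ell=\Omega(N)$. ∎

In the Clifford+T fragment all labels have bounded length. There $\psi_n$ needs size $\Omega(2^n)$, even up to a scalar, whereas size $2^{O(\sqrt n)}$ suffices in algebraic ZX-calculus.

### 5.2 Non-linear phases

We now allow arbitrary complex labels. The entries of a diagram with $s$ boxes lie in a field $\mathbb Q(\sqrt2,a_1,\dots,a_s)$, whose transcendence degree is at most $s$. As in [12], a tensor with $N$ algebraically independent entries therefore needs at least $N$ boxes.

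We use the following theorem of Ostrowski [14], in the form given by Kolchin [15].

> Let $\mathcal K\subseteq\mathcal L$ be differential fields, both with field of constants $\mathbb C$. Let $y_1,\dots,y_N\in\mathcal L$ have derivatives in $\mathcal K$. If they are algebraically dependent over $\mathcal K$, then some nontrivial $\mathbb C$-linear combination of them lies in $\mathcal K$.

**Lemma 10.** *Let $g\in\mathbb C(\theta)$ be non-affine and let $\gamma\in\mathbb C\setminus\{0\}$. Then $R'+\gamma g'R=1$ has no solution $R\in\mathbb C(\theta)$.*

*Proof.* Suppose $R$ is a solution with a finite pole of order $p\ge1$. At that point $g'$ is either regular or has a pole of order at least 2. In the first case, $R'$ has a pole of order $p+1$, which $\gamma g'R$ cannot cancel. In the second case, $\gamma g'R$ has a pole of order at least $p+2$, which $R'$ cannot cancel.

So $R$ is a nonzero polynomial, and $g'=(1-R')/(\gamma R)$. If $R$ is constant or $R'=1$, then $g'$ is constant, contrary to assumption. Otherwise $\deg(1-R')=\deg R-1$, so the expansion of $g'$ at infinity has a nonzero $\theta^{-1}$ term. This is impossible for the derivative of a rational function. ∎

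**Theorem 11.** *Let $g$ be a real rational function with no pole on an open interval $I\ni0$.*

1. *If $g$ is affine, then $\int_0^tD_n^g(\theta)\,d\theta$ has a diagram of size $O(20^{\sqrt n})$ for every $t\in I$.*
2. *Otherwise, for all $t\in I$ outside a countable set and all $n$, every diagram for this integral has at least $2^n-1$ boxes. Size $O(2^n)$ suffices.*

*Proof.* Part (1) is immediate for constant $g$. For other affine $g$, absorb the constant term into $M$, rescale $\theta$, and apply Theorem 5. The upper bound in (2) is a table.

For the lower bound, put $E=e^{ig}$ and $y_u(t)=\int_0^tE(\theta)^u\,d\theta$ for $1\le u\le N$. Let $\mathcal L$ be the field of meromorphic functions on a simply connected neighbourhood of $I$ that avoids the poles of $g$. Let $\mathcal K=\mathbb C(\theta,E)$. The function $E$ is transcendental over $\mathbb C(\theta)$, since it has an essential singularity at each pole of $g$ on the Riemann sphere.

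Suppose that the $y_u$ are algebraically dependent over $\mathcal K$. By Ostrowski's theorem, some nontrivial combination $y=\sum_uc_uy_u$ lies in $\mathcal K$. Expand it as a formal Laurent series $y=\sum_uR_uE^u$ with $R_u\in\mathbb C(\theta)$. The rule

$$\Big(\sum_uR_uE^u\Big)'=\sum_u\big(R_u'+iug'R_u\big)E^u$$

defines a derivation on $\mathbb C(\theta)((E))$. It extends the derivation of $\mathcal K$, because the two agree on $\mathbb C(\theta)$ and on $E$.

Comparing with $y'=\sum_uc_uE^u$ gives $R_u'+iug'R_u=c_u$ for $1\le u\le N$. For an index with $c_u\ne0$, the function $R_u/c_u$ contradicts Lemma 10. Hence the $y_u$ are algebraically independent.

Consequently, for each nonzero polynomial $Q$ with rational coefficients, $Q(y_1(t),\dots,y_N(t))$ is a nonzero analytic function on $I$. It has at most countably many zeros. There are countably many choices of $n$ and $Q$. Outside the union of these zero sets, the entries $y_1(t),\dots,y_N(t)$ are algebraically independent over $\mathbb Q$. ∎

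The same obstruction occurs on the interval used in [1].

**Theorem 12.** *For $g(\theta)=\cos\theta$, every diagram for $\frac1{2\pi}\int_{-\pi}^{\pi}D_n^g(\theta)\,d\theta$ has at least $2^n-1$ boxes.*

*Proof.* The $u$-th entry is the Bessel value $J_0(u)$. Siegel [16] proved that $J_0(\xi_1),\dots,J_0(\xi_N)$ are algebraically independent whenever the $\xi_u$ are algebraic and their squares are distinct and nonzero. Take $\xi_u=u$. ∎

The derivatives of all these diagrams have size $O(n)$ by [1]. Thus the general differentiation theorem of [1] has no counterpart of subexponential size for integration, even over a full period.

## 6 Example applications

### 6.1 Quantum machine learning

The variance diagram of [1] assumes that parameters are not shared between gates and are uniform over a full period, which makes the mean gradient vanish. Theorem 5 removes both assumptions, and so covers small-angle initialisation.

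**Corollary 13.** *Let a real expectation value $\langle H\rangle$ be given by a parameter-free diagram $M$ attached to $n$ spiders, each with a phase $\pm\theta_j$. Let the $\theta_j$ be independent and uniform on arbitrary bounded intervals of positive length. Then $\mathbf{Var}(\partial\langle H\rangle/\partial\theta_1)$ is a single diagram of size $2|M|+O(n)$.*

*Proof.* Write $\langle H\rangle=\sum_xM_x\prod_je^{i\theta_ju_j(x)}$, where $u_j(x)$ is the signed sum of the $n_j$ bits belonging to $\theta_j$. Put $\phi_j(u)=\mathbf E\,e^{iu\theta_j}$. The variance is $\sum_{x,y}M_xM_yV(x,y)$, where

$$V(x,y)=u_1(x)\,u_1(y)\Big(\prod_j\phi_j(u_j(x))\,\phi_j(u_j(y))-\prod_j\phi_j\big(u_j(x)+u_j(y)\big)\Big).$$

After translating the interval, Theorem 5 gives cost $O(n_j)$ for each factor involving $\phi_j$. Hence $\kappa(V)=O(n)$ by Lemma 2. ∎

### 6.2 Permanents

Bürgisser [11] showed that the three polynomials below are easy if the permanent is easy, in the constant-free model, by way of a collapse of the counting hierarchy. Theorem 3 expresses them directly as small permanents.

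**Corollary 14.** *Each of the polynomials*

$$\sum_{k=1}^N\frac{X^k}k,\qquad\sum_{k=0}^N\frac{X^k}{k!},\qquad X(X-1)\cdots(X-N+1)$$

*is the permanent of a matrix of order $2^{O(\sqrt{\log N})}$ whose entries are rational numbers or powers $X^{2^s}$.*

*Proof.* We first show that each coefficient sequence has cost $2^{O(\sqrt{\log N})}$, with rational constants. For the first two this is Corollary 4. For the third, Schlömilch's formula for the Stirling numbers [17] gives the coefficient of $X^k$, for $1\le k\le N$, as

$$\sum_{0\le j\le h\le N-k}\frac{(-1)^j}{h!}\binom hj\binom{N-1+h}{N-k+h}\binom{2N-k}{N-k-h}\,j^{\,N-k+h}.$$

Corollary 4 covers every factor, since $j$ is a linear form in its bits.

Now multiply by $X^k=\prod_s(1-k_s+k_sX^{2^s})$ and sum over the bits $k_s$ of $k$. The result is a Boolean sum of an arithmetic formula of size $2^{O(\sqrt{\log N})}$ in the quantities $X^{2^s}$. By Valiant's theorem [18], a Boolean sum of a formula over $\mathbb Q$ is a permanent of polynomially related order, whose entries are variables or rational constants. ∎

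## 7 Conclusion and further work

For the diagrams (1) with rational $g$, we have determined the exponent of $N$ in the size of the antiderivative. It is $0$ when $g$ is affine and $1$ otherwise. If the bits of the labels are counted, Theorem 9 shows that the exponent is already $1$ for $g(\theta)=\theta$. Our bounds are asymptotic statements about exact representation, and they do not imply that the diagrams can be contracted quickly.

Three questions remain open.

1. **Polylogarithmic size.** Can $L(N)$ be replaced by $(\log N)^{O(1)}$ in Theorem 5 when $\alpha=0$? A negative answer would imply $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, by an argument in the style of [10]. Indeed, the $p$-th bit $b(u,p)$ of $N!/u$ is computable in space $(\log N)^{O(1)}$, and $1/u=\frac1{N!}\sum_{p<N^2}b(u,p)\,2^p$. Small circuits for $b$ would therefore give small diagrams.
2. **Real frequencies.** Can the bound in Theorem 8 be improved to $2^{o(n)}$?
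3. **Higher-order recurrences.** Rising factorials satisfy a first-order recurrence. Does Theorem 3 extend to all sequences that satisfy a linear recurrence with polynomial coefficients?

## A Proof of Theorem 8

We may assume $n\ge4$. Put $u(x)=\lambda\cdot x$. It is enough to construct a function $\rho$ with $\rho(x)=1/u(x)$ whenever $u(x)\ne0$. Whatever values $\rho$ takes elsewhere, we then have

$$G_t=-i\rho\,\big(e^{iut}-1\big)+t\,(1-u\rho),$$

and both $u$ and $e^{iut}$ have cost $O(n)$.

Let $h=\lceil n/3\rceil$, $K=2^h$ and $B=K^2$. Split $x=(y,z)$, where $y$ has $2h$ bits and $z$ has $n-2h\le h$ bits. Write $u=v(y)+w(z)$ for the corresponding splitting of the linear form. Define

$$Q(S)=\prod_y\big(S+v(y)\big)=\sum_{d=0}^Bq_d\,S^{B-d}.$$

Call a function *cheap* if its cost is $2^{O(\sqrt n)}$. With arguments bounded by $B$, all the functions in Corollary 4 are cheap.

**Step 1: power sums.** Put $\sigma_0=1$ and

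$$\sigma_j=\frac{(-1)^{j-1}}j\sum_yv(y)^j\qquad(1\le j\le B).$$

By Corollary 4(2) and (3), the function $j\mapsto\sigma_j$ is cheap.

**Step 2: the coefficients of $Q$.** Modulo $X^{B+1}$ we have

$$\sum_dq_dX^d=\prod_y\big(1+v(y)X\big)\equiv\prod_{j=1}^K\exp\big(\sigma_jX^j\big)\cdot\exp\Big(\sum_{K<j\le B}\sigma_jX^j\Big).$$

In the last exponential only the powers $s<K$ contribute, because $K(K+1)>B$. Therefore

$$q_d=\sum\ \prod_{j=1}^K\frac{\sigma_j^{m_j}}{m_j!}\cdot\frac1{s!}\prod_{r=1}^K\sigma_{j_r}.$$

The sum runs over $0\le m_1,\dots,m_K\le B$, over $0\le s<K$, and over $j_1,\dots,j_K$ such that

- $K<j_r\le B$ for $r\le s$, and $j_r=0$ for $r>s$;
- $\sum_jj\,m_j+\sum_rj_r=d$.

In the first product each $\sigma_j$ is a constant, so $\sigma_j^{m_j}$ is cheap by Lemma 2(4). In the second product each factor is cheap by Step 1. There are $O(K)$ cheap factors in total, and the summation conditions have a circuit of size $Kn^{O(1)}$. Hence $d\mapsto q_d$ has cost $K\,2^{O(\sqrt n)}$.

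**Step 3: division.** Since $Q(-v(y))=0$, we have the polynomial identity

$$\frac{Q(S)}{S+v(y)}=\frac{Q(S)-Q(-v(y))}{S+v(y)}=\sum_{a+b+d=B-1}q_d\,S^a\,(-v(y))^b, \tag{7}$$

where $a,b,d\ge0$. For each $z$, write

$$Q(w(z)+\varepsilon)=\gamma(z)\,\varepsilon^{\mu(z)}+\text{higher powers of }\varepsilon,$$

with $\gamma(z)\ne0$ and $0\le\mu(z)\le B$.

Substitute $S=w(z)+\varepsilon$ in (7). If $u(x)\ne0$, the coefficient of $\varepsilon^{\mu(z)}$ on the left is $\gamma(z)/u(x)$. We may therefore take

$$\rho(y,z)=\frac1{\gamma(z)}\sum_{\substack{a+b+d=B-1\\ a\ge\mu(z)}}q_d\binom a{\mu(z)}\,w(z)^{a-\mu(z)}\,(-v(y))^b.$$

It remains to bound the cost of each factor.

- The factor $1/\gamma(z)$ is a table of cost $O(K)$.
- Each of the $O(n)$ bits of $\mu(z)$ has a Boolean circuit of size $O(K)$.
- For an exponent $e$ with bits $e_l$, we have $w(z)^e=\prod_l\big(w(z)^{2^l}\big)^{e_l}$. This is a product of $O(n)$ tables on $(z,e_l)$, each of cost $O(K)$.
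- The binomial coefficient and $(-v(y))^b$ are cheap by Corollary 4.
- The factor $q_d$ was constructed in Step 2.

In total, $\kappa(\rho)\le K\,2^{O(\sqrt n)}=2^{n/3+O(\sqrt n)}$. ∎
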